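# Lossless Shape Representation using Few Moments: the Case of Generic Point-sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Boutin, Lee and Comer proved that a generic planar mixture of $n$ equally weighted spherical Gaussians of given variance is determined, up to a rigid motion, by the distribution of the squared distance between two independent samples. Their argument and its later extension to $\mathbb R^d$ need $n(n-1)/2$ moments of this distribution. We find the exact order at which the moments become lossless. Let $d\ge2$, $n\ge d+2$ and $D=dn-d(d+1)/2$. Among equally weighted mixtures of $n$ spherical Gaussians in $\mathbb R^d$ with a given common variance, a generic mixture is determined up to a rigid motion by the first $D+1$ moments, and not by the first $D$. In the plane, the threshold is $2n-2$. The recovery is Lipschitz stable at each generic mixture. The same holds without noise, and for any known isotropic noise with enough finite moments.

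## I. INTRODUCTION

To search a large collection of objects by shape, one would like to store for each object a short list of numbers that does not depend on its pose and still determines its shape. When the object consists of $n$ unlabeled landmarks observed with noise, a natural source of such numbers is the squared distance $\Delta$ between two independent observations.

Boutin, Lee and Comer [1] modeled the observations by an equally weighted mixture of planar spherical Gaussians with a given common variance. They proved that the distribution of $\Delta$ determines the shape of a generic mixture. Further planar results appear in [2], and Boutin, King and Walther [3] treated all dimensions and unequal weights. The proofs in [1] and [3] first recover all $n(n-1)/2$ distances between the means, which takes at least that many moments of $\Delta$. Yet the shape of $n$ points spanning $\mathbb R^d$ has only
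$$D=dn-\frac{d(d+1)}2$$
degrees of freedom.

We keep the equal weights and the given variance of [1], and we assume throughout that $d\ge2$ and $n\ge d+2$. We show that the first $D+1$ moments of $\Delta$ are a lossless representation of a generic shape. We also show that every generic shape shares its first $D$ moments with a different shape. Unequal weights, unknown variance and the case $d=1$ are not treated here.

## II. THE DETERMINISTIC CASE

Let $p=(p_1,\dots,p_n)$ be a point-set in $\mathbb R^d$, with repetitions allowed, and put $\Delta_{ij}=\|p_i-p_j\|^2$. The *bag of distances* of $p$ is the multiset of the $N=n(n-1)/2$ numbers $\Delta_{ij}$, $i<j$. Define
$$\operatorname{dist}(p,\bar p)=\min_{\pi,M,T}\ \max_i\|\bar p_{\pi(i)}-Mp_i-T\|,$$
where $\pi$ is a permutation, $M$ an orthogonal matrix and $T$ a vector. Two point-sets have the *same shape* if this number is zero. Boutin and Kemper proved the following.

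**Theorem 1:** [4] There is a nonzero polynomial in $dn$ variables such that, if it does not vanish at $p$, every set of $n$ points in $\mathbb R^d$ with the same bag of distances as $p$ has the same shape as $p$.

By Newton's identities, the bag carries the same information as the power sums
$$\Pi_r(p)=\sum_{i<j}\Delta_{ij}^{\,r}$$
of orders $r=1,\dots,N$. Our first result says exactly where this list can be cut.

**Theorem 2:** Let $d\ge2$ and $n\ge d+2$. There is a nonzero polynomial $f$ in $dn$ variables such that the following hold whenever $f(p)\ne0$.

(a) There is a constant $C$, depending on $p$, such that every $\bar p\in(\mathbb R^d)^n$ satisfies
$$\operatorname{dist}(p,\bar p)\le C\max_{1\le r\le D+1}|\Pi_r(p)-\Pi_r(\bar p)|.$$
In particular, $\Pi_1,\dots,\Pi_{D+1}$ determine the shape of $p$.

(b) Some $\bar p\in(\mathbb R^d)^n$ of a different shape satisfies $\Pi_r(\bar p)=\Pi_r(p)$ for $r=1,\dots,D$.

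From now on, a real point-set is called *generic* if $f(p)\neq0$. This is a stronger requirement than being determined by the bag, and we do not compute $f$. No genericity is asked of $\bar p$ in (a).

Other ways of shortening the bag are known. Gortler, Theran and Thurston [5] showed that the unlabeled edge lengths of a generically globally rigid graph suffice, but such a list depends on a choice of edges. Dym and Gortler [6] showed that, on a space of dimension $D$, any suitable continuous separating family contains $D+1$ invariants that separate generically, and that they can be drawn at random. Random linear combinations of $\Pi_1,\dots,\Pi_N$ are an example, but they still involve all orders up to $N$. In Theorem 2 the invariants are prescribed, so no general position argument applies to them. A question of the same kind, for prescribed power sums of unconstrained numbers, is posed in [7, Conjecture 6].

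## III. GENERALIZATION TO THE NON-DETERMINISTIC CASE

Fix a probability distribution $\nu$ on $\mathbb R^d$ that is invariant under orthogonal maps and has finite moments of order $2D+2$. The main example is the spherical Gaussian of variance $\sigma^2$. Given centers $\mu=(\mu_1,\dots,\mu_n)$, form the mixture
$$\rho_\mu=\frac1n\sum_{i=1}^n\nu(\,\cdot-\mu_i).$$
Let $\Delta$ be the squared distance between two independent samples of $\rho_\mu$, and write $m_r(\mu)=E(\Delta^r)$.

**Theorem 3:** Let $d\ge2$ and $n\ge d+2$, fix $\nu$ as above, and let $\mu$ be generic.

(a) For every $\bar\mu\in(\mathbb R^d)^n$, the mixtures $\rho_\mu$ and $\rho_{\bar\mu}$ are related by a rigid motion (reflections allowed) if and only if
$$m_r(\mu)=m_r(\bar\mu)\quad\text{for } r=1,\dots,D+1.$$
Moreover, for a constant $C$ depending only on $\mu$ and $\nu$,
$$\operatorname{dist}(\mu,\bar\mu)\le C\max_{1\le r\le D+1}|m_r(\mu)-m_r(\bar\mu)|.\tag{1}$$

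(b) There is a $\bar\mu\in(\mathbb R^d)^n$ with $m_r(\bar\mu)=m_r(\mu)$ for $r=1,\dots,D$ such that no rigid motion relates $\rho_\mu$ and $\rho_{\bar\mu}$.

Thus, in the planar Gaussian setting of [1], the whole distribution of $\Delta$ can generically be replaced by its first $2n-2$ moments, and not by its first $2n-3$. Both theorems are proved in Section V.

## IV. RECOVERY FROM DISTANCE SAMPLES

For ten points in the plane, the size used in the experiments of [1], Theorem 3 needs 18 moments instead of 45. For one hundred points in $\mathbb R^3$, it needs 295 instead of 4950.

Inequality (1) also controls the sampling error. Let $\nu$ be Gaussian and $\mu$ generic, and let $\hat m_r$ be the empirical moments of $K$ independent samples of $\Delta$. Choose $\hat\mu$ to minimize $\max_{r\le D+1}|m_r(\hat\mu)-\hat m_r|$. A minimizer exists because $m_1$ controls the diameter. By (1) and the triangle inequality,
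$$\operatorname{dist}(\mu,\hat\mu)\le 2C\max_{r\le D+1}|m_r(\mu)-\hat m_r|,$$
and the right side has expectation $O(K^{-1/2})$. The constant depends on $\mu$. This is unavoidable, since generic point-sets of very different shapes can have arbitrarily close bags [1]. We make no claim about the cost of computing $\hat\mu$.

## V. PROOF OF THEOREMS 2 AND 3

Put $F=(\Pi_1,\dots,\Pi_{D+1})$. We first build one point-set that is determined by $F$ and at which $F$ has full rank (Claims 2–4). Next we show that $F$ loses rank only in codimension at least two (Claims 5 and 6). Uniqueness then spreads from that one point-set to almost all others (Claim 7), and a parity argument gives the lower bound (Claim 8).

Three of the ingredients have precedents. Claim 2 is a form of the alternating multiplicity criterion in the theory of Vandermonde maps due to Arnold, Givental and Kostov; see [8], [9]. The passage from one injective point to a dense set of them is known for minimal immersions and related maps; see [10, Sec. 8]. Degree modulo two was used for a lower bound in phase retrieval in [11]. We prove the versions we need.

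**Claim 1:** The moment $m_r(\mu)$, $r\le D+1$, equals $\frac2{n^2}\Pi_r(\mu)$ plus an affine function of $\Pi_1(\mu),\dots,\Pi_{r-1}(\mu)$ that depends only on $n$ and $\nu$. Consequently, Theorem 2 implies Theorem 3.

*Proof:* Let $W$ be the difference of two independent samples of $\nu$. Then $E\|v+W\|^{2r}$ is an orthogonally invariant polynomial in $v$ with leading term $\|v\|^{2r}$. It therefore equals $P_r(\|v\|^2)$ with $P_r$ monic of degree $r$, and
$$m_r(\mu)=\frac1nP_r(0)+\frac2{n^2}\sum_{i<j}P_r(\|\mu_i-\mu_j\|^2).$$
So the first $r$ moments and the first $r$ power sums are related by an invertible affine map.

The characteristic function of $\nu$ does not vanish near zero, and that of the uniform distribution on the centers is entire. Hence a mixture determines its centers. Two mixtures are therefore related by a rigid motion exactly when their centers have the same shape. ∎

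We call a pair $e=\{i,j\}$ an *edge*. We also allow complex point-sets, with $\Delta_{ij}=(p_i-p_j)\cdot(p_i-p_j)$ and no complex conjugation. The gradients $\nabla\Delta_e\in\mathbb C^{dn}$ span a space of dimension at most $D$. Indeed, this holds at real point-sets spanning $\mathbb R^d$ by invariance under rigid motions, so the relevant minors vanish identically.

The gradients of $\Pi_1,\dots,\Pi_{D+1}$ span the space
$$\Big\{\sum_e\psi(\Delta_e)\nabla\Delta_e:\ \psi\text{ a polynomial},\ \deg\psi\le D\Big\}.\tag{2}$$
We call $p$ *regular* if this space has dimension $D$. A *class* is the set of edges on which $\Delta_e$ takes a given value, and its *class gradient* is the sum of the corresponding $\nabla\Delta_e$. If there are at most $D+1$ classes, Lagrange interpolation shows that (2) is the span of the class gradients.

**Claim 2:** Suppose that the real numbers $a_1\le\dots\le a_N$ take exactly $D$ values $c_1<\dots<c_D$, and that $c_j$ occurs only once for every odd $j$. If real numbers $b_1\le\dots\le b_N$ have the same power sums of orders $1,\dots,D+1$, then $b=a$.

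*Proof:* Suppose $b\ne a$. Discard the indices with $b_i=a_i$, and divide the rest into $L$ maximal runs on which $b_i-a_i$ has constant sign. Pick one index in each run.

Among indices with the same value of $a_i$, the difference $b_i-a_i$ is nondecreasing. So a value $c_j$ receives at most two picks. If it receives two, their signs are $-,+$ in this order, and $j$ is even. Between two successive values with two picks there are an even number of picks and an odd number of values, so one of these values has no pick. It follows that $L\le D+1$.

Let $I_i$ be the open interval with endpoints $a_i$ and $b_i$. If $i<j$ carry opposite signs, then $I_i$ lies to the left of $I_j$. Hence some polynomial $\psi$ of degree $L-1\le D$ has the sign of $b_i-a_i$ on every $I_i$. Then $\sum_i\int_{a_i}^{b_i}\psi>0$. Equality of the power sums makes this sum zero, a contradiction. ∎

Put $h=n-d+1\ge3$ and fix a transcendental number $\theta\in(0,\frac12)$. Define a point-set $z$ on the first coordinate axis as follows. Its first $h+1$ points are
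$$-\theta,\ 0,\ 1,\ \dots,\ h-1.$$
Then add $d-2$ *far points* one at a time. Each is placed to the right of all earlier points, at a distance from them of more than twice their diameter.

The distinct distances among the first $h+1$ points are
$$\theta<1<1+\theta<2<\dots<h-1<h-1+\theta,$$
and only integer ones repeat. All other distances are larger and occur once. The number of distinct distances is thus $2h-1+N-\binom{h+1}2=D$, and the bag of $z$ satisfies the hypothesis of Claim 2.

**Claim 3:** Every set $y$ of $n$ points in $\mathbb R^d$ with the same bag as $z$ has the same shape as $z$.

*Proof:* First let $d\ge3$, and let $L$ be the diameter of $z_1,\dots,z_{n-1}$. No distance lies in $(L,2L]$, so being within distance $L$ is an equivalence relation on $y$. Exactly $n-1$ pairs are inequivalent, which forces two parts, of sizes $n-1$ and $1$. Label $y$ so that $\|y_i-y_n\|=\|z_i-z_n\|$ for all $i$. The triangle inequality gives $\|y_i-y_j\|\ge\|z_i-z_j\|$ for all $i,j$. Since the bags agree, all these inequalities are equalities.

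Now let $d=2$. Let $A,B$ be the points of $y$ at distance $\theta$, and let $P$ be any other point. The distances $PA$ and $PB$ lie in $\mathbb Z\cup(\mathbb Z+\theta)$, are at least $1$, and differ by at most $\theta$. Since non-integer distances do not repeat, there is an integer $j\ge1$ such that one of the following holds:

- The two distances are $j$ and $j+\theta$. Then $P$ lies on the line $AB$, at distance $j+\theta/2$ from the midpoint.
- Both distances equal $j$. Then $P$ lies on the bisector, at a signed height $\eta$ with $\eta^2=j^2-\theta^2/4$.

Suppose the second case occurs, and take a fourth point $P'$, with integer $j'$. If $P'$ is on the line, then $\|P-P'\|^2=j^2+j'^2+j'\theta$. This is impossible because it is not a square in $\mathbb Q(\theta)$. If $P'$ is on the bisector, at height $\eta'$, then $\eta-\eta'$ is a nonzero element of $\mathbb Q(\theta)$ and $\eta^2-\eta'^2$ is an integer. So $\eta\in\mathbb Q(\theta)$, which is also impossible.

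Thus $y$ is collinear, say with $m$ points on one side of the midpoint. The non-integer distances are those between the two sides, so $m(n-m)=n-1$. Hence one side holds a single point, and the other points lie at distances $\theta,1+\theta,\dots,h-1+\theta$ from it. ∎

**Claim 4:** There is a regular point-set $p^*$ spanning $\mathbb R^d$ such that every real $\bar p$ with $F(\bar p)=F(p^*)$ has the same shape as $p^*$.

*Proof:* We bend $z$. For small $\varepsilon>0$, replace the points $t=-\theta,0,\dots,h-1$ by the points
$$c(t)=\varepsilon^{-1}(\sin\varepsilon t,\ 1-\cos\varepsilon t,\ 0,\dots,0)$$
of a circle. Move the $j$th far point by $\varepsilon$ along the $(j+2)$th axis. The resulting point-set $p^\varepsilon$ spans $\mathbb R^d$ and tends to $z$ as $\varepsilon\to0$. Since $\|c(t)-c(t')\|$ depends only on $|t-t'|$, it has the same classes as $z$, in the same order, when $\varepsilon$ is small.

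*Uniqueness.* Suppose that, along a sequence $\varepsilon\to0$, there are point-sets $y^\varepsilon$ with $F(y^\varepsilon)=F(p^\varepsilon)$ and with a shape different from that of $p^\varepsilon$. By Claim 2, $y^\varepsilon$ has the same bag as $p^\varepsilon$. By compactness and Claim 3, we may pass to a subsequence and relabel so that $\Delta_e(y^\varepsilon)\to\Delta_e(z)$ for every $e$. Only one value in the bag of $p^\varepsilon$ is close to $\Delta_e(z)$, namely $\Delta_e(p^\varepsilon)$. So eventually $y^\varepsilon$ and $p^\varepsilon$ have the same labeled distances, a contradiction.

*Regularity.* We show that the $D$ class gradients are independent. Only the $j$th far point has a nonzero $(j+2)$th coordinate. Reading a linear relation in this coordinate at each other point shows that every edge at a far point has coefficient zero.

There remain the $2h-1$ classes on the circle. The planar velocities of these $h+1$ points form a space of dimension $2h+2$. It suffices to show that a velocity orthogonal to the $2h-1$ class gradients is an infinitesimal rigid motion, since these form a space of dimension three.

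Subtract a translation so that $c(-\theta)$ is at rest, and put $x_i=c(i)-c(-\theta)$ for $0\le i<h$. Each edge at $c(-\theta)$ is a class by itself. So $c(i)$ has velocity $\tau_iJx_i$, where $\tau_i\in\mathbb R$ and $J$ is the rotation by a right angle. With $r_i=\|x_i\|$, the derivative of $\|x_i-x_j\|^2$ is
$$2(\tau_j-\tau_i)\det(x_i,x_j)=2(\tau_j-\tau_i)\,r_ir_j\sin\frac{\varepsilon(j-i)}2.$$
The remaining classes therefore give
$$\sum_i(\tau_{i+m}-\tau_i)\,r_ir_{i+m}=0,\qquad m=1,\dots,h-1.$$
For $A(t)=\sum r_it^i$ and $B(t)=\sum\tau_ir_it^i$, this says that $B(t)A(1/t)=A(t)B(1/t)$.

Since $0<r_0<\dots<r_{h-1}$, the Eneström–Kakeya theorem puts every root of $A$ in the disk $|t|\le\max_i r_{i-1}/r_i<1$. Hence $A$ is coprime to $t^{h-1}A(1/t)$, as in the usual uniqueness proof for minimum-phase signals. So $A$ divides $B$, all $\tau_i$ are equal, and the velocity is an infinitesimal rotation. Take $p^*=p^\varepsilon$ with $\varepsilon$ small. ∎

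Let $g$ be the greatest common divisor, over $\mathbb C$, of the $D\times D$ minors of the Jacobian matrix of $F$. By Claim 4, these minors are not all zero. The polynomial $g$ is homogeneous, changes at most by a sign under relabeling, and vanishes at no regular point-set.

We will show that $g$ is constant by restricting it to complex point-sets with few classes. Put $k=n-d\ge2$. Call $\ell\in\mathbb C^d$ *isotropic* if $\ell\neq0$ and $\ell\cdot\ell=0$.

**Claim 5:** For isotropic $\ell$, the polynomial
$$g(q+s_1\ell,\dots,q+s_k\ell,\ a_1,\dots,a_d)$$
in $q,a_1,\dots,a_d\in\mathbb C^d$ and $s\in\mathbb C^k$ is nonzero and does not depend on $s$.

*Proof:* It suffices to show that, for $(q,a)$ in general position, this polynomial is a nonzero constant in $s$.

*General position.* We may assume that the $a_\alpha$ span an affine hyperplane $H$ that is not parallel to $\ell$ and on which the bilinear form is nondegenerate. We may also assume that their squared distances $\gamma_{\alpha\beta}$ are distinct and nonzero. Slide $q$ along $\ell$ into $H$, and write $q=\sum\lambda_\alpha a_\alpha$ with $\sum\lambda_\alpha=1$. The squared distance from $q+x\ell$ to $a_\alpha$ is
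$$t_\alpha(x)=t_\alpha(0)+\kappa_\alpha x,\qquad\kappa_\alpha=2\ell\cdot(q-a_\alpha).$$
We may further assume the following.

(i) The $\lambda_\alpha$ are distinct and nonzero. The $\kappa_\alpha$ are nonzero, and the ratios $\kappa_\alpha/\kappa_\beta$ for ordered pairs $\alpha\ne\beta$ are distinct. In particular, $\kappa_\alpha\ne\pm\kappa_\beta$.

(ii) Among the numbers $0$, $\gamma_{\alpha\beta}$ and $t_\alpha(x)$, no two coincide when $x=0$, and at most one pair coincides for any $x\in\mathbb C$.

For (i), note that $q$ is a general point of $H$, and that the $\kappa_\alpha$ are independent linear forms in the original $(q,a)$, unchanged by the sliding. The first part of (ii) holds because the squared distances to the $a_\alpha$, and their differences, are nonconstant on $H$. For the second part, the squared distances to $a_1,\dots,a_d$ determine a point of $\mathbb C^d$ up to two choices. So two coincidences occur together only on a set of codimension at least two, which a general line of direction $\ell$ avoids.

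*The linear relation.* Write $p_i=q+s_i\ell$ for $i\le k$. Exactly $D$ edges contain one of the $a_\alpha$; call them *frame edges*. Every other edge has $\Delta_e=0$. Let $S$ be the sum of the gradients of these other edges.

We now have $D+1$ vectors, each with a value: the frame gradients, with values $\Delta_e$, and $S$, with value $0$. The class gradients are obtained by adding vectors of equal value, and they span (2).

Suppose all $s_i\ne0$. The vectors $p_i-a_\alpha$, $\alpha=1,\dots,d$, form a basis for each $i$, and the $a_\alpha$ are affinely independent. So the frame gradients are independent. Up to scale, the $D+1$ vectors satisfy exactly one relation, $S+\sum\omega_e\nabla\Delta_e=0$. With $T=\sum_js_j$, its coefficients are
$$\omega(p_i,a_\alpha)=\lambda_\alpha\Big(\frac T{s_i}-k\Big),\qquad \omega(a_\alpha,a_\beta)=-\lambda_\alpha\lambda_\beta\sum_i\Big(\frac T{s_i}-k\Big).\tag{3}$$
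To check this at $p_i$, use $\sum_\alpha\lambda_\alpha(p_i-a_\alpha)=s_i\ell$. To check it at $a_\alpha$, use $\sum_i(T-ks_i)=0$ and $\sum_\beta\lambda_\beta(a_\alpha-a_\beta)=a_\alpha-q$.

In particular, the point-set is regular if all $s_i\neq0$ and the $D+1$ values are distinct. The zeros of our polynomial in $s$ thus lie in finitely many hyperplanes: $s_i=0$, $s_i=s_j$, and the hyperplanes on which some other coincidence of values occurs. If the polynomial were not a nonzero constant, it would vanish on the whole of one of these hyperplanes. We exclude each kind in turn.

*Case 1: a coincidence other than $s_i=s_j$.* By (ii), the hyperplane misses the origin. By (i) and (ii), different pairs of values give different hyperplanes of this kind. So exactly two of the $D+1$ values coincide at a general point of the hyperplane. The $D$ class gradients there are independent unless the two vectors concerned have equal coefficients in the relation, the coefficient of $S$ being $1$.

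One of the two coefficients is some $\omega(p_i,a_\alpha)$, whose polar set is exactly $\{s_i=0\}$. By (3), the only other coefficients with this polar set are the $\omega(p_i,a_\beta)$, and these differ from it by (i). The difference of the two coefficients is therefore a nonzero rational function of $s$. It is homogeneous, so it cannot vanish on a hyperplane that misses the origin. Hence a general point of the hyperplane is regular.

*Case 2: $s_i=0$.* At a general point, the $D+1$ values are distinct and $T\neq0$. Read any relation among the $D+1$ vectors at $p_i=q$. Since $\ell$ is not parallel to $H$, the coefficient of $S$ is zero, and the coefficients of the edges $(p_i,a_\alpha)$ are proportional to the $\lambda_\alpha$. If these vanish, so do all the others. The relations thus form a space of dimension at most one, and the point-set is regular.

*Case 3: $s_i=s_j$, say $s_1=s_2$.* Here the point-set is not regular, so we look at nearby point-sets. If $k=2$, take a general point of the hyperplane. If $k\ge3$, take a point that is general subject to $s_1=s_2$ and $t_1(s_3)=0$. All $s_i$ are then nonzero.

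In both cases the space (2) has dimension $D-d$. For $k=2$, we have $S=0$, and the frame edges form $D-d$ classes. For $k\ge3$, there are $D-d$ classes in all, and their gradients are independent because $\omega(p_3,a_1)\ne1$ for general $s_1$.

Put $y=p_1=p_2$ and $w_\alpha=y-a_\alpha$. Let $p(v)$ be obtained by replacing $p_1,p_2$ with $y+v,y-v$. If $\phi'=\psi$, then $\sum_e\phi(\Delta_e(p(v)))$ is even in $v$, and its quadratic term is
$$Q_\psi(v)=4\psi(0)\,v\cdot v+\sum_{j=3}^n\Big[2\psi(\Delta_{1j})\,v\cdot v+4\psi'(\Delta_{1j})\big((y-p_j)\cdot v\big)^2\Big].$$
Here $p_{k+\alpha}=a_\alpha$, and the $\Delta_{1j}$ are taken at $v=0$.

Let $\mathcal K$ be the space of $\psi$ of degree at most $D$ with $\sum_e\psi(\Delta_e)\nabla\Delta_e=0$ at $p(0)$. It contains every such $\psi$ that vanishes at the values of the $D-d$ classes just mentioned. By Hermite interpolation, we can prescribe $d+1$ further data freely. We prescribe the $d$ derivatives $\psi'(t_\alpha(s_1))$, together with $\psi(0)$ if $k=2$, or $\psi'(0)$ if $k\ge3$. In the latter case, $\sum_{j=3}^k(s_1-s_j)^2\ne0$ for general $s_1$. So the forms $Q_\psi$, $\psi\in\mathcal K$, include
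$$(w_1\cdot v)^2,\ \dots,\ (w_d\cdot v)^2,\quad\text{and}\quad\begin{cases}v\cdot v&\text{if }k=2,\\(\ell\cdot v)^2&\text{if }k\ge3.\end{cases}\tag{4}$$

The $w_\alpha$ form a basis. The gradients of the forms (4) at $v$ therefore span $\mathbb C^d$ if no $w_\alpha\cdot v$ vanishes. Suppose exactly one of these products vanishes.

- If $k\ge3$, the gradients still span unless $\ell\cdot v=0$, because $s_1\ell=\sum\lambda_\beta w_\beta$ with all $\lambda_\beta\ne0$.
- If $k=2$, they still span unless $v$ lies in the span of the other $w_\beta$. This hyperplane differs from $w_\alpha^\perp$, because $2w_\alpha\cdot w_\beta=t_\alpha(s_1)+t_\beta(s_1)-\gamma_{\alpha\beta}\ne0$ for general $s_1$.

So the gradients span outside finitely many subspaces of codimension two. Choose a two-dimensional subspace $V\subseteq\mathbb C^d$ that meets these subspaces only at zero.

Suppose $g(p(0))=0$. A polynomial on $V$ has no isolated zeros, so $g(p(v))=0$ along a sequence $v\to0$ in $V\setminus\{0\}$. We may assume that $v/\|v\|\to v_0\in V\setminus\{0\}$, where $\|v\|$ is the Hermitian norm. Take the gradient of $\sum_e\phi(\Delta_e)$ at $p(v)$ in the coordinates $(y,p_3,\dots,p_n;v)$, and divide its $v$-components by $\|v\|$. As a linear function of $\psi$, the result converges to
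$$\psi\longmapsto\Big(\sum_e\psi(\Delta_e)\nabla\Delta_e\Big|_{p(0)}\,;\ \nabla Q_\psi(v_0)\Big).$$
The first component has rank $D-d$, and the second maps the kernel $\mathcal K$ of the first onto $\mathbb C^d$. The limit thus has rank $D$. So $p(v)$ is eventually regular, which contradicts $g(p(v))=0$. Hence $g(p(0))\neq0$. ∎

**Claim 6:** The point-sets that are not regular form an algebraic set of codimension at least two in $\mathbb C^{dn}$.

*Proof:* We must show that $g$ is constant. Since $d\ge2$, the isotropic vectors span $\mathbb C^d$. By Claim 5,
$$G(a)=g(q,\dots,q,a_1,\dots,a_d)$$
is therefore a nonzero polynomial that does not depend on $q$.

Apply Claim 5 with $q=a_\alpha$ and $s=(x,0,\dots,0)$, and then exchange the first point with $a_\alpha$. This gives
$$G(a_1,\dots,a_\alpha+x\ell,\dots,a_d)=\pm G(a),$$
and setting $x=0$ shows that the sign is $+$. So $G$ depends on none of the $a_\alpha$. Hence $g(0)=G\ne0$, and the homogeneous polynomial $g$ is constant. ∎

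We return to real point-sets, and we use standard facts on semialgebraic sets from [12]. Let $X\subset\mathbb R^N$ be the set of vectors $(\Delta_{ij})$ of all sets of $n$ points in $\mathbb R^d$. Shapes correspond to orbits of the symmetric group $S_n$ on $X$. We regard $F$ as a map on $X$. It is proper, because $\Pi_1$ bounds every $\Delta_{ij}$.

Gram matrices identify $X$ linearly with the positive semidefinite matrices of size $n-1$ and rank at most $d$. Those of rank exactly $d$ form a connected analytic manifold $X^\circ$ of dimension $D$, open in $X$. The point-sets spanning $\mathbb R^d$ map onto $X^\circ$ by a submersion. The rest of $X$ has dimension $D-(n-d)\le D-2$.

Let $\Sigma$ be the union of $X\setminus X^\circ$ and the set of points of $X^\circ$ at which $F$ is not an immersion. It is closed, semialgebraic and $S_n$-invariant. By Claim 6, $\dim\Sigma\le D-2$.

**Claim 7:** For all $u\in X$ outside a semialgebraic set of dimension less than $D$, we have $u\notin\Sigma$ and $F^{-1}(F(u))=S_nu$.

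*Proof:* Put $U=X\setminus F^{-1}(F(\Sigma))$. This set is open because $F$ is proper. Off $\Sigma$, the map $F$ is locally injective and so preserves dimension. Hence $\dim(X\setminus U)\le D-2$, and $U$ is connected. By Claim 4, $U$ contains the vector $u^*$ of squared distances of $p^*$.

For $u\in U$, the map $F$ embeds a neighborhood of $u$ as an analytic hypersurface in $\mathbb R^{D+1}$. Call the germ of this hypersurface at $F(u)$ the *sheet* of $u$. Call $u'$ a *partner* of $u$ if $F(u')=F(u)$ and $u'\notin S_nu$. Any partner lies in $U$. Let $Z$ be the set of $u\in U$ that have a partner with the same sheet.

The set $Z$ is open, because a common sheet identifies a neighborhood of $u$ with a neighborhood of its partner.

The set $Z$ is also closed in $U$. Let $u_j\in Z$ tend to $u\in U$, and let $u_j'$ be a partner of $u_j$ with the same sheet. By properness, we may assume that $u_j'\to u'$. Then $F(u')=F(u)$ and $u'\in U$. If $u'=\pi u$ for a permutation $\pi$, local injectivity would give $u_j'=\pi u_j$ for large $j$. So $u'$ is a partner of $u$. Let $\chi$ be a local analytic equation of the sheet of $u$. The function $\chi\circ F$ is analytic on a connected neighborhood of $u'$ and vanishes near $u_j'$ for large $j$. It therefore vanishes identically, and the sheets of $u$ and $u'$ agree.

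Since $u^*$ has no partner, $Z$ is empty.

The set of $u\in U$ that have a partner is semialgebraic. If it had dimension $D$, semialgebraic choice would provide a partner $u'$ depending continuously on $u$ over some nonempty open set. The sheet of $u$ would then be contained in that of $u'$, and hence equal to it. This contradicts $Z=\emptyset$. ∎

**Claim 8:** Let $F_0=(\Pi_1,\dots,\Pi_D)$. For all $u\in X$ outside a semialgebraic set of dimension less than $D$, the fiber $F_0^{-1}(F_0(u))$ consists of a finite, even number of $S_n$-orbits.

*Proof:* The group $S_n$ acts freely on $X\setminus\Sigma$. Indeed, $F$ is invariant and locally injective there, so a permutation that fixes a point fixes a neighborhood of it. That neighborhood contains a vector with distinct entries. The permutation thus fixes every edge and is the identity.

The map $F_0$ is proper, and $\dim F_0(\Sigma)\le D-2$. So $\Omega=\mathbb R^D\setminus F_0(\Sigma)$ is open and connected, and $F_0$ induces a proper smooth map
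$$F_0^{-1}(\Omega)/S_n\longrightarrow\Omega$$
between $D$-dimensional manifolds without boundary. The number of preimages of a regular value of such a map is finite and has constant parity. It is zero at values with a negative first coordinate, so it is always even.

The critical values, together with $F_0(\Sigma)$, form a semialgebraic set of dimension less than $D$. To see that its preimage also has dimension less than $D$, it suffices to check that the Jacobian determinant of $F_0$ does not vanish identically on the connected analytic manifold $X^\circ$. The point-set $p^*$ has exactly $D$ classes, with independent gradients. Interpolation by polynomials of degree at most $D-1$ shows that the determinant is nonzero at $u^*$. ∎

We can now prove Theorem 2. The point-sets whose squared distances lie in one of the exceptional sets of Claims 7 and 8 form a semialgebraic subset of $\mathbb R^{dn}$ with empty interior. Let $f$ be a nonzero polynomial vanishing on this subset. Let $f(p)\ne0$, and let $u$ be the vector of squared distances of $p$. Part (b) follows from Claim 8.

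Suppose that (a) fails. Then there are point-sets $\bar p^{\,j}$ with
$$\operatorname{dist}(p,\bar p^{\,j})>j\,\|F(p)-F(\bar p^{\,j})\|.\tag{5}$$
The left side is at most $\Pi_1(p)^{1/2}+\Pi_1(\bar p^{\,j})^{1/2}$. So $\Pi_1(\bar p^{\,j})$ is bounded and $F(\bar p^{\,j})\to F(p)$. By properness and Claim 7, we may pass to a subsequence and relabel so that the vectors $u^j$ of squared distances of $\bar p^{\,j}$ tend to $u$.

Since $F$ is an immersion at $u$, we have $\|u^j-u\|=O(\|F(u^j)-F(u)\|)$. A smooth local section of the submersion onto $X^\circ$ gives $\operatorname{dist}(p,\bar p^{\,j})=O(\|u^j-u\|)$. Together these contradict (5). This proves Theorem 2, and Theorem 3 follows by Claim 1. ∎
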